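# A three-mark randomisation for mean-field control with common noise, with algebraic penalisation rates for Lipschitz data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We randomise mean-field control problems with common noise in $\mathbb R^d$ by a Poisson measure with three marks, in place of the $L^0$-valued marks of Denkert, Kharroubi and Pham. For Lipschitz dynamics and lower semicontinuous rewards of linear growth, we obtain equality of the original and randomised values, a constrained BSDE and a dynamic programming principle. Our main result is a rate in the penalisation level $n$. Suppose that all data are Lipschitz and $\frac12$-Hölder in time, that the action set is compact and finite-dimensional, and that the initial law has all moments. The error is then $O(n^{-\gamma})$ for every $\gamma<1/(10d+24)$, and for every $\gamma<1/(d+2)$ if the common-noise volatility is uncontrolled. No ellipticity or convexity is needed. No randomisation chosen independently of the reward can improve the exponent $1/(d+2)$. With $L^0$-valued marks, the worst-case error decays at best logarithmically, whatever the reference intensity.

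**Keywords:** mean-field control with common noise; control randomisation; penalised BSDE; convergence rate; Markovian projection.

## 1 Introduction

This paper concerns the controlled equation in $\mathbb R^d$
$$dX_t=b(t,X_t,m_t,\alpha_t)\,dt+\sigma(t,X_t,m_t,\alpha_t)\,dW_t+\sigma^0(t,X_t,m_t,\alpha_t)\,dB_t,\qquad X_0=\xi,\tag{1.1}$$
in which $m_t$ is the law of $X_t$ given the common noise $B$, and the value
$$V=\sup_\alpha\mathbb E\Big[g(X_1,m_1)+\int_0^1f(t,X_t,m_t,\alpha_t)\,dt\Big].$$
Dynamic programming for this problem is developed in [10], and a recent BSDE approach is given in [9].

Control randomisation drives the action by a Poisson measure and optimises over its intensity. It originates in [6] and was developed in [15, 11, 2]. Bounding the intensity by $n$ times the reference intensity gives a value $V^n$, which is the initial value of a standard, penalised BSDE. Penalisation errors have been estimated for impulse control [5, 21], and discretisations of constrained BSDEs are analysed in [14, 17]. In mean-field control, rates are known for other approximations, for example in the time step [20] and in the number of particles [19].

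Bayraktar, Cosso and Pham [4] randomised a decoupled mean-field problem without common noise, using whole step processes as marks. The closest work is that of Denkert, Kharroubi and Pham [8], who treat (1.1) itself. Their marks are $A$-valued random variables, that is, points of an infinite-dimensional space $L^0$, and each mark replaces the action of the entire population. Their main theorem [8, Theorem 4.8] amounts to $V^n\uparrow V$. It gives no rate, and we know of none for a randomisation of this problem. The following example shows the obstacle.

**Example 1.1.** Let $A=\{-1,1\}$, $b=\sigma=\sigma^0=g=0$ and $f=a\psi(x)$, with $\xi$ uniform on $[0,1]^d$. Suppose that $\psi$ consists of bumps of height and width $\varepsilon$ with arbitrary signs. A useful $L^0$-valued mark must guess most of the $\varepsilon^{-d}$ signs at once. Theorem 4.4 shows that, for every reference intensity, there is a Lipschitz $\psi$ with $V-V^n\ge(\log n)^{-1/d-o(1)}$.

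We use instead the three marks $0$, $1$ and "erase". They write a binary word, and a fixed dictionary translates the current word into a control. Information therefore accumulates over successive jumps. The dictionary depends neither on $b,\sigma,\sigma^0,f,g$ nor on the initial law. We prove the following.

1. For Lipschitz dynamics and lower semicontinuous rewards of linear growth, the equivalence, BSDE and dynamic programming results of [8] hold with three marks (Theorems 4.1, 5.2 and 5.3).
2. For Lipschitz data that are $\frac12$-Hölder in time, compact finite-dimensional $A$ and $\xi$ with all moments, $V-V^n\le n^{-1/(10d+24)+o(1)}$. If $\sigma^0$ does not depend on the action, then $V-V^n\le n^{-1/(d+2)+o(1)}$ (Theorem 4.3).
3. The last exponent is optimal among all randomisations that do not depend on the reward (Theorem 4.4).

The first item is elementary once whole control processes are used as marks, an idea taken from [4]. The main work is the second. We show that a control with error $1/N$ can be described causally with about $N^{d+2}$ letters when $\sigma^0$ is uncontrolled, and with polynomially many in general. The proof uses a smoothed form of Markovian projection [13], at the level of a particle and of the conditional law as in [18]. Smoothing to obtain a rate is in the spirit of Krylov [16], and compressing a smoothed measure by matching moments is borrowed from [12]. The lower bounds use the random-sign construction of nonparametric statistics [23].

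Section 2 states the assumptions and Section 3 builds the dictionary. Section 4 contains the main theorems, whose proofs are in the appendices. Section 5 treats the BSDE and dynamic programming.

**Notation.** $\mathcal W_2$ is the quadratic Wasserstein distance and $\|\cdot\|_1$ the total variation norm. The torus $\mathbb T=\mathbb R^d/\mathbb Z^d$ carries the distance $|\cdot|_{\mathbb T}$. On $\mathbb T$ we have $\mathcal W_2(m,m')^2\le C\|m-m'\|_1$. We set $B_t=0$ for $t<0$. Constants $C$ may change from line to line.

## 2 Setting

The time interval is normalised to $[0,1]$. We work on $\Omega^1\times\Omega^0$ with $\mathbb P=\mathbb P^1\otimes\mathbb P^0$. The first factor carries three independent objects: $\xi\in L^2$, a uniform variable $\vartheta$ and a Brownian motion $W$. They generate the filtration $(\mathcal F^1_t)$, with $\mathcal F^1_0=\sigma(\xi,\vartheta)$. The second factor is the canonical space of $B$ and of an independent Poisson measure $\mu$, specified in Section 4. Its filtration is $(\mathcal F^0_t)$.

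We write $\mathbb E^1$ and $\mathcal L^1$ for expectation and law under $\mathbb P^1$, so that $m_t=\mathcal L^1(X_t)$. The action set $A$ is Polish, with metric $\rho\le1$ and a fixed dense sequence $(a_j)$. The next two assumptions are in force throughout.

**Assumption A.** The map $\mathbf c=(b,\sigma,\sigma^0)$ is Borel, continuous in $a$ and $L$-Lipschitz in $(x,m)\in\mathbb R^d\times\mathcal P_2(\mathbb R^d)$. Moreover $|\mathbf c(t,0,\delta_0,a)|\le L$.

**Assumption B.** The rewards $f,g$ are Borel and lower semicontinuous in $(x,m,a)$, and $|f|+|g|\le L(1+|x|+\mathcal W_2(m,\delta_0))$.

The rates require more.

**Assumption C.**

- (C1) Each of $b,\sigma,\sigma^0,f,g$ is $L$-Lipschitz for the metric $|t-t'|^{1/2}+|x-x'|+\mathcal W_2(m,m')+\rho(a,a')$.
- (C2) For some $k_A>0$ and all $j$, every point of $A$ is within $Lj^{-1/k_A}$ of $\{a_1,\dots,a_j\}$.
- (C3) $\xi\in L^q$ for some $q>2$.

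Every compact subset of a Euclidean space has a dense sequence satisfying (C2).

Let $\mathcal A$ be the set of $A$-valued processes that are predictable for the filtration of $(\xi,\vartheta,W,B)$. Let $\mathcal A^s$ consist of those which, on $(s,1]$, use only the increments of $B$ after $s$. For $\eta\in L^2(\mathcal F^1_s)$, let $J(s,\eta,\alpha)$ be the expected reward on $[s,1]$ when (1.1) starts from $X_s=\eta$. Put
$$V(s,\eta)=\sup_{\alpha\in\mathcal A^s}J(s,\eta,\alpha),\qquad J(\alpha)=J(0,\xi,\alpha),\qquad V=V(0,\xi).$$
Conditioning on the past of $B$ shows that the supremum over $\mathcal A$ is the same. This is the problem of [8], with initial $\sigma$-algebra $\sigma(\xi,\vartheta)$.

**Lemma 2.1.**

1. Equation (1.1) has a unique solution, and $\mathbb E\sup_t|X_t|^p\le C_p(1+\mathbb E|\eta|^p)$ for $p\ge2$.
2. $J(s,\cdot,\cdot)$ is lower semicontinuous for convergence of $\eta$ in $L^2$ and of $\alpha$ in $dt\otimes\mathbb P$-measure.
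3. Under (C1), $|J(\alpha)-J(\alpha')|^2\le C\,\mathbb E\int_0^1\mathbf 1_{\alpha_t\ne\alpha'_t}\,dt$.

The same holds for controls that also depend on $\mu$, and with $\mathbb P^0$ replaced by any probability under which $B$ is an $(\mathcal F^0_t)$-Brownian motion.

*Proof.* Since $\mathcal W_2(\mathcal L^1(X),\mathcal L^1(X'))^2\le\mathbb E^1|X-X'|^2$, the usual Picard and Gronwall arguments give (1) and
$$\mathbb E\sup_t|X_t-X'_t|^2\le C\,\mathbb E|\eta-\eta'|^2+C\,\mathbb E\int_s^1|\mathbf c(t,X_t,m_t,\alpha_t)-\mathbf c(t,X_t,m_t,\alpha'_t)|^2dt.$$
This implies (3). For (2), the right side tends to zero by dominated convergence. Fatou's lemma then applies along a subsequence, because the rewards are uniformly integrable. ∎

In particular, $V(s,\cdot)$ is lower semicontinuous, hence Borel, and has linear growth.

## 3 Encoding the set of admissible controls

We attach a control $\alpha^w\in\mathcal A$ to every finite binary word $w$. Two families of controls are used.

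### 3.1 A dense sequence

Consider step processes with finitely many rational jump times and finitely many values, all among the $a_i$. Require the value on each step to be selected by finitely many inequalities, with rational thresholds, on the coordinates of $\xi$, of $\vartheta$ and of past increments of $W$ and $B$ between rational times. Enumerate these processes as $(\beta^j)$. By a monotone class argument, the $\beta^j$ lying in $\mathcal A^s$ are dense in $\mathcal A^s$ for convergence in measure on $(s,1]$.

### 3.2 Programmed controls

Fix positive integers $R,N,H,M$. Divide $[0,1]$ into $H$ *blocks* of length $h=1/H$, and each block into $M$ *steps* of length $\tau=h/M$. Write $t_j=j\tau$ and $j=lM+i$ with $0\le i<M$.

Fix a smooth probability density $\kappa$ with support in $(2,3)$, and put
$$\kappa_i(u)=2\kappa(3-2u+i/M),\qquad \varphi_N(x)=c_N\prod_{r=1}^d\Big(\frac{\sin\pi Nx_r}{\sin\pi x_r}\Big)^4 .$$
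Each $\kappa_i$ is a probability density on $[0,1]$. The constant $c_N$ makes the Jackson kernel $\varphi_N$ a probability density on $\mathbb T$. This kernel is a trigonometric polynomial with frequencies in $\mathcal K=\{k\in\mathbb Z^d:|k|_\infty\le2N\}$, and $\int|x|_{\mathbb T}^2\varphi_N\,dx\le CN^{-2}$.

An *instruction* is a tuple $z=(x,u,v,\Sigma,S,S',a)$. Here $x\in\mathbb T$, $u\in[0,1]$ and $a\in A$. The entries $v,\Sigma,S,S'$ have the dimensions of $b,\sigma,\sigma^0,\sigma^0$ respectively. We write $c=(v,\Sigma,S)$. The position of $z$ at step $j=lM+i$ is
$$x_j(z)=x+S'(B_{lh}-B_{(l-1)h})+S(B_{t_j}-B_{lh})\in\mathbb T.$$

Given finite measures $Q_0,\dots,Q_{H-1}$ on the set of instructions, we define a control together with an auxiliary particle $\widetilde X$. All draws use independent uniform variables extracted from $\vartheta$. Start from $\widetilde X_0=\xi/(4R)+\zeta$, where $\zeta$ has density $\varphi_N$ on $[-\frac12,\frac12]^d$. At time $t_j$, draw an instruction $z_j$ from the probability proportional to
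$$\kappa_i(u)\,\varphi_N\big(\widetilde X_{t_j}-x_j(z)\big)\,Q_l(dz).\tag{3.1}$$
If this measure is zero, take the instruction with action $a_1$ and all other entries zero. On $(t_j,t_{j+1}]$, play the action of $z_j$ and use its entries to set
$$\widetilde X_t=\widetilde X_{t_j}+v(t-t_j)+\Sigma(W_t-W_{t_j})+S(B_t-B_{t_j}).\tag{3.2}$$
The resulting *programmed control* lies in $\mathcal A$. On block $l$, it does not depend on $Q_{l+1},Q_{l+2},\dots$.

### 3.3 The dictionary

Fix a prefix-free binary code for nonempty finite lists of integers, in which $(k_1,\dots,k_r)$ takes at most $C\sum_i\log(2+|k_i|)$ letters. Call a finitely supported measure on instructions *rational* if its weights and numerical entries are rational and its actions are among the $a_j$. It is coded by listing the numerators, denominators and action indices.

Parse a word $w$ from the left into complete lists, ignoring an unfinished remainder. The first list is the *header*.

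- If the header is $(0,j)$, set $\alpha^w=\beta^j$.
- If the header is $(1,R,N,H,M)$, read the following lists as rational measures $Q_0,Q_1,\dots$, replacing missing or invalid ones by zero. Let $\alpha^w$ be the programmed control.
- In all other cases, set $\alpha^w\equiv a_1$.

## 4 Randomised problem

Let $E=\{0,1,*\}$, and let $\mu$ be a Poisson measure on $(0,1]\times E$ with unit rate for each mark. Starting from the empty word, a mark $0$ or $1$ is appended to the current word, and a mark $*$ erases that word. Denote the word at time $t$ by $w_t$, and set
$$I_t=\alpha_t^{w_{t-}}.$$
In this section, Section 5 and Appendix A, $X$ is the solution of (1.1) with control $I$. Put
$$F_t=\mathbb E^1f(t,X_t,m_t,I_t),\qquad G=\mathbb E^1g(X_1,m_1).$$

Let $\mathcal V^n$ be the set of $(\mathcal F^0_t)$-predictable processes $\nu=(\nu_t(e))_{e\in E}$ with values in $[0,n]$, and let $\mathcal V=\bigcup_n\mathcal V^n$. Let $\mathcal E^\nu_{s,t}$ be the stochastic exponential on $(s,t]$ of the integral of $\nu-1$ against the compensated measure. Set $\mathbb P^\nu=\mathcal E^\nu_{0,1}\cdot\mathbb P$. Under $\mathbb P^\nu$, the mark $e$ has intensity $\nu_t(e)$, $B$ is a Brownian motion, and the factor $\mathbb P^1$ is unchanged. Define
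$$V^n=\sup_{\nu\in\mathcal V^n}\mathbb E^\nu\Big[G+\int_0^1F_t\,dt\Big],\qquad V^{\mathcal R}=\sup_nV^n.\tag{4.1}$$
Requiring $\inf\nu>0$, as in [8], gives the same numbers: replace $\nu$ by $\nu\vee\varepsilon$ and use dominated convergence.

**Theorem 4.1.** Under Assumptions A and B, $V^{\mathcal R}=V$.

**Remark 4.2.** Semicontinuity cannot be dropped. Take $A=[0,1]$, $dX_t=\alpha_t\,dt$, $X_0=0$ and $f=0$. Choose $x_0\in(0,1)$ that is not an atom of the randomised terminal state under $\mathbb P$, and let $g=\mathbf 1_{\{x_0\}}$. Then $V=1$, while $V^{\mathcal R}=0$ because $\mathbb P^\nu\ll\mathbb P$. The same example applies to the randomisation of [8]. Its Theorem 4.8, stated for Borel rewards in the version cited, therefore also needs a regularity hypothesis.

Our main result is the following.

**Theorem 4.3.** Let Assumptions A, B and C hold. Set

- (i) $D=d+2$ if $\sigma^0$ does not depend on $a$;
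- (ii) $D=10d+24$ otherwise.

For every $\gamma<(1-2/q)/D$ there is $C_\gamma$ such that
$$0\le V-V^n\le C_\gamma n^{-\gamma},\qquad n\ge1.$$
If $\xi$ has all moments, every $\gamma<1/D$ is allowed.

In case (i), $b$ and $\sigma$ may be controlled and $\sigma^0$ may depend on $(t,x,m)$. Neither exponent involves the dimension of $A$.

To state optimality, we define a general *randomisation*. It consists of a Poisson measure on any mark space $E$, independent of $(\xi,\vartheta,W,B)$, and of any $A$-valued process $I$ that is progressive for the joint filtration. The intensity is $\lambda_t(de)\,dt$, with $\lambda_t(E)\le\bar\lambda<\infty$. The value $V^n$ is defined by (4.1), with controlled intensity $\nu_t(e)\lambda_t(de)\,dt$. In the *$L^0$ randomisation* of [8], the marks are $A$-valued random variables on $\Omega^1$. There $I_t$ is the latest mark, or a fixed initial action before the first jump.

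**Theorem 4.4.** Let $A=\{-1,1\}$, $b=\sigma=\sigma^0=g=0$ and $f=a\psi(t,x)$, with $\xi$ uniform on $[0,1]^d$.

- (i) For every randomisation there is a bounded $\psi$, Lipschitz in $x$ and $\frac12$-Hölder in $t$, such that $n^\gamma(V-V^n)\to\infty$ for all $\gamma>1/(d+2)$.
- (ii) For the $L^0$ randomisation, with any $(\lambda_t)$ and any initial action, there is a bounded Lipschitz $\psi=\psi(x)$ such that $(\log n)^\gamma(V-V^n)\to\infty$ for all $\gamma>1/d$.

These examples satisfy the hypotheses of Theorem 4.3(i) for every $q$. Thus, for initial laws with all moments, the best exponent is exactly $1/(d+2)$ when $\sigma^0$ is uncontrolled. For controlled $\sigma^0$ it lies between $1/(10d+24)$ and $1/(d+2)$, and we do not determine it.

## 5 Randomised dynamic programming

### 5.1 BSDE representation

We use the completed filtration of $(B,\mu)$. Solutions are sought with $Y$ càdlàg, $\sup_t|Y_t|\in L^2$, and $Z,U$ predictable and square-integrable. Both $F$ and $G$ are square-integrable by Lemma 2.1.

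**Lemma 5.1.** The penalised BSDE
$$Y^n_s=G+\int_s^1\Big(F_r+n\sum_{e\in E}U^n_r(e)^+\Big)dr-\int_s^1Z^n_r\,dB_r-\int_{(s,1]\times E}U^n\,d\mu$$
has a unique solution. For $s\le t$,
$$Y^n_s=\operatorname*{ess\,sup}_{\nu\in\mathcal V^n}\mathbb E\Big[\mathcal E^\nu_{s,t}\Big(Y^n_t+\int_s^tF_r\,dr\Big)\Big|\mathcal F^0_s\Big].\tag{5.1}$$
In particular $Y^n_0=V^n$.

*Proof.* After compensating $\mu$, the generator is Lipschitz, so the equation is well posed by [22, Lemma 2.4]. Under intensity $\nu$, the drift of $Y^n+\int_0^\cdot F\,dr$ is $-\sum_e(nU^n(e)^+-\nu(e)U^n(e))$. This is nonpositive, and it vanishes for $\nu=n\mathbf 1_{U^n>0}$. The local martingales involved are true martingales, because the densities have all moments. ∎

**Theorem 5.2.** The processes $Y^n$ increase to the first component of the minimal solution of
$$Y_s=G+\int_s^1F_r\,dr+K_1-K_s-\int_s^1Z_r\,dB_r-\int_{(s,1]\times E}U\,d\mu,\qquad U\le0,$$
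where $K$ is predictable, nondecreasing and square-integrable, with $K_0=0$. Moreover $Y_s=V(s,X_s)$ a.s., where $X_s$ is viewed as a random element of $L^2(\mathcal F^1_s)$.

*Proof.* The argument follows the penalisation method of [15]. By (5.1) and Proposition A.1, $Y^n_s\uparrow Y_s=V(s,X_s)$. Also $Y^1_s\le Y^n_s\le C(1+(\mathbb E^1|X_s|^2)^{1/2})$, so $\sup_s|Y_s|\in L^2$.

Let $\nu\in\mathcal V$ be bounded away from zero. Then $\bar Y=Y+\int_0^\cdot F\,dr$ is an increasing limit of càdlàg $\mathbb P^\nu$-supermartingales, hence is itself one [7, Theorem VI.18]. The Doob–Meyer decomposition and martingale representation under $\mathbb P$ give
$$\bar Y=Y_0+\int Z\,dB+\int U\,d\mu-\int\sum_eU(e)\,dr-K',$$
where $K'$ is predictable and nondecreasing and all terms are square-integrable. The supermartingale property under $\mathbb P^\nu$ says that $K'-\int\sum_e(\nu(e)-1)U(e)\,dr$ is nondecreasing. Taking $\nu=1+n\mathbf 1_{U>0}$ and $n\to\infty$ gives $U\le0$. Taking constant $\nu\downarrow0$ shows that $K=K'+\int\sum_eU(e)\,dr$ is nondecreasing. So we have a solution.

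For any other solution $Y'$, the process $Y'+\int_0^\cdot F\,dr$ is a supermartingale under every $\mathbb P^\nu$. Hence $Y'\ge Y^n$ for all $n$ by (5.1), which proves minimality. ∎

### 5.2 Randomised dynamic programming principle

**Theorem 5.3.** For $s\in[0,1]$,
$$V=\sup_{\nu\in\mathcal V}\mathbb E^\nu\Big[V(s,X_s)+\int_0^sF_r\,dr\Big].$$

*Proof.* Apply (5.1) on $[0,s]$. The inequality $\le$ follows from $Y^n_s\le V(s,X_s)$. For the converse, fix $\nu$ and let $n\to\infty$ by monotone convergence. ∎

## Appendix A. Proof of Theorem 4.1

The theorem is the case $s=0$ of the following statement.

**Proposition A.1.** Let $J^\nu_s=\mathbb E[\mathcal E^\nu_{s,1}(G+\int_s^1F_r\,dr)\mid\mathcal F^0_s]$. Then $\operatorname{ess\,sup}_{\nu\in\mathcal V}J^\nu_s=V(s,X_s)$ a.s.

*Proof. Upper bound.* We argue as in [8, Appendix A.2]. Let $\nu\in\mathcal V^n$, and let $\mu'$ be an independent Poisson measure of unit intensity on $(s,1]\times E\times[0,n]$. Keep $\mu$ up to time $s$. Afterwards, accept a point $(r,e,y)$ of $\mu'$ when $y\le\nu_r(e)$, where $\nu$ is evaluated on $B$ and the points already kept.

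The pair formed by $B$ and this point process has law $\mathcal E^\nu_{s,1}\cdot\mathbb P^0$. Indeed, given $B$ and the past up to $s$, the intensities agree. By pathwise uniqueness we may transport the state equation to this space, and freeze both the common past and $\mu'$. The process $I$ then becomes a control in $\mathcal A^s$, and $X$ is its state process started from $X_s$. Its reward is at most $V(s,X_s)$. Averaging over $\mu'$ gives $J^\nu_s\le V(s,X_s)$.

*Lower bound.* Fix $\beta^j\in\mathcal A^s$. Starting at time $s$, send $*$ followed by the code of $(0,j)$. To do so, give intensity $n$ to the next required mark and zero to the others, and stop when the word is complete. Then $I=\beta^j$ after a delay of mean $O(1/n)$.

For a fixed initial condition, $J$ is bounded and lower semicontinuous in the control. The representation above therefore gives $\liminf_nJ_s^{\nu_n}\ge J(s,X_s,\beta^j)$ for these intensities $\nu_n$. The supremum of the right side over $j$ is $V(s,X_s)$, by density and Lemma 2.1(2). ∎

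## Appendix B. Proof of Theorem 4.3

Fix $\delta\in(0,1]$ and an integer $N\ge2$. Set $R=\lceil N^{2/q}\rceil$ and
$$(H,M)=(N^2,N^{d+4})\ \text{ in case (i)},\qquad (H,M)=(N^{9d+22},1)\ \text{ in case (ii)}.$$
In both cases $N^{-9d-22}\le\tau\le h\le N^{-2}$. Constants may depend on $\delta$ and the data, but not on $N$ or on the control.

### B.1 Reduction to the torus

Let $T_R$ apply to each coordinate the $4R$-periodic triangular wave that equals the identity on $[-R,R]$. This map is 1-Lipschitz, and $|x-T_Rx|\le2|x|\mathbf 1_{|x|>R}$. In all five coefficients, replace $(x,m)$ by $(T_Rx,(T_R)_\#m)$. By the $q$-th moment bound and Gronwall's lemma, this changes each $J(\alpha)$ by at most $CR^{1-q/2}$.

Next divide the state and all five coefficients by $4R$. We obtain a problem with initial condition $\xi/(4R)$ and data defined on $\mathbb T\times\mathcal P(\mathbb T)$. These data are bounded by an integer $L'$ and satisfy (C1) for the torus distances, with constants independent of $R$. The reward $J^{\mathbb T}$ of this problem satisfies
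$$|J(\alpha)-4RJ^{\mathbb T}(\alpha)|\le CR^{1-q/2},\qquad\alpha\in\mathcal A.\tag{B.1}$$
In Sections B.2–B.4, the symbols $\mathbf c,f,g,X$ refer to the torus problem, and laws of positions are taken on $\mathbb T$. We put $\bar g(m)=\int g(x,m)\,m(dx)$, which is Lipschitz for $\mathcal W_2$.

### B.2 Scenarios and their compression

Let $\mathcal Z$ be the set of instructions whose entries $v,\Sigma,S,S'$ have all coordinates in $[-L',L']$. Write $\Delta_j$ for increments over step $j$, and put
$$e_k(x)=e^{2\pi\mathrm ik\cdot x},\qquad \ell_k=2\pi\mathrm i\,k\cdot v-2\pi^2|\Sigma^\top k|^2.$$
For a finite measure $Q$ on $\mathcal Z$ and $j=lM+i$, consider the measure
$$\kappa_i(u)\,\varphi_N(y-x_j(z))\,dy\,Q(dz)\quad\text{on }\mathbb T\times\mathcal Z.\tag{B.2}$$
Let $p^-_j(Q)$ be its $y$-marginal. Let $p^+_j(Q)$ be its image under $y+v\tau+\Sigma\Delta_jW+S\Delta_jB$, with $\Delta_jW$ integrated out. These are the laws before and after one step (3.2). Their Fourier coefficients are
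$$\begin{aligned}\int e_k\,dp_j^-(Q)&=\hat\varphi_N(k)\int\kappa_i(u)\,e_k(x_j(z))\,dQ,\\ \int e_k\,dp_j^+(Q)&=\hat\varphi_N(k)\int\kappa_i(u)\,e_k(x_j(z)+S\Delta_jB)\,e^{\tau\ell_k}\,dQ.\end{aligned}\tag{B.3}$$
Here $|\hat\varphi_N|\le1$, and $\hat\varphi_N$ vanishes outside $\mathcal K$. The total variation distance between two such measures is therefore at most $CN^d$ times the largest difference of their Fourier coefficients.

A *seed* means an auxiliary random variable that is independent of all the noises, common to all particles and known at time zero.

**Definition B.1.** A *scenario* for $\alpha\in\mathcal A$ is a sequence of random probabilities $Q_0,\dots,Q_{H-1}$ on $\mathcal Z$ with the following properties. Each $Q_l$ is a measurable function of a seed and of $B$ up to time $lh$, and $\int\kappa_i\,dQ_l=1$ for all $i$. Write $\mathfrak m_l$ for the $x$-marginal of $\kappa_0Q_l$, and put $\bar\kappa=M^{-1}\sum_i\kappa_i$, $p_j^\pm=p_j^\pm(Q_l)$ and $p^+_{-1}=\varphi_N*\mathcal L(X_0)$. We require
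$$\mathbb E\sum_{j=0}^{HM-1}\|p^-_j-p^+_{j-1}\|_1\le CN^{-2},\tag{S1}$$
$$h\sum_l\mathbb E\int\bar\kappa(u)\,|c-\mathbf c(lh,x,\mathfrak m_l,a)|^2\,dQ_l\le CN^{-2},\tag{S2}$$
$$h\sum_l\mathbb E\int\bar\kappa(u)\,f(lh,x,\mathfrak m_l,a)\,dQ_l+\mathbb E\,\bar g(\mathfrak m_{H-1})\ge J^{\mathbb T}(\alpha)-C/N.\tag{S3}$$

Thus consecutive steps fit together, the instructions nearly obey the dynamics, and little reward is lost. Scenarios are constructed in Sections B.3 and B.4. We first show how to turn one into a short word.

Put $P=10d+24$. The variable $\mathbf y=(u,v,\Sigma,S,S')$ ranges over a box $\mathcal C$, whose dimension we denote by $d'$.

**Lemma B.2.** There are an integer $r$, independent of $N$, and a number $\Lambda$ with $N\le\Lambda\le CN^{d+\delta}$, for which the following holds. Let $Q$ be a probability on $\mathcal Z$. Let $\chi_1,\chi_2$ be functions on $\mathcal Z$ whose supremum norms and Lipschitz constants are bounded by a given constant. Then there is a rational measure $Q'$ on $\mathcal Z$, of code length at most $\Lambda$, such that
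$$\Big|\int e_k(x)\chi(\mathbf y)\,d(Q-Q')\Big|\le CN^{-P}\|\chi\|_{C^r},\qquad\Big|\int\chi_i\,d(Q-Q')\Big|\le CN^{-P}\tag{B.4}$$
for all $k\in\mathcal K$, $\chi\in C^r(\mathcal C)$ and $i=1,2$.

*Proof.* We use two classical facts.

- Given $j$ integrable real functions on a probability space, some probability with at most $j+1$ atoms gives them the same integrals (Richter–Tchakaloff, see [3]).
- A function $\chi\in C^r(\mathcal C)$ is uniformly within $C_rj^{-r}\|\chi\|_{C^r}$ of a polynomial of degree at most $j$ (Jackson, see [1]).

Apply the first fact to $\chi_1,\chi_2$ and to the real and imaginary parts of $e_k(x)$ times the monomials in $\mathbf y$ of degree at most $\lceil N^{\delta/(2d')}\rceil$, for $k\in\mathcal K$. This gives a probability with at most $CN^{d+\delta/2}$ atoms. By the second fact, it satisfies (B.4) once $r\ge2d'P/\delta$.

Round the numerical entries of the atoms to multiples of $N^{-P-1}$, and the weights to multiples of $N^{-P-d-1}$. By (C2), replace each action by an $a_j$ within distance $N^{-P}$, with $j\le CN^{Pk_A}$. These changes preserve (B.4). Each atom now takes $O(\log N)$ letters. ∎

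**Proposition B.3.** Let $(Q_l)$ be a scenario for $\alpha$. There are rational measures $Q'_l$ of code length at most $\Lambda$, each a measurable function of $Q_l$, with the following property. For some value of the seed, the programmed control $\alpha^*$ built from $(Q'_l)$ belongs to $\mathcal A$ and satisfies $J^{\mathbb T}(\alpha^*)\ge J^{\mathbb T}(\alpha)-C/N$.

*Proof.* Apply Lemma B.2 to $Q_l$, taking for $\chi_1,\chi_2$ the integrands in (S2) and (S3). Among the finitely many candidates, let $Q'_l$ be the first that satisfies (B.4). This choice is measurable, since $C^r(\mathcal C)$ is separable.

*Step 1: the law of the auxiliary particle.* The integrands in (B.3) have the form $e_k(x)\chi(\mathbf y)$, with
$$\|\chi\|_{C^r}\le C\Big(1+N\sup_{|t-lh|\le h}|B_t-B_{lh}|\Big)^r.$$
The right side has bounded expectation because $h\le N^{-2}$. Hence
$$\mathbb E\|p_j^\pm(Q'_l)-p_j^\pm\|_1\le CN^{d-P}\le C\tau N^{-2}.\tag{B.5}$$

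Fix $B$ and the seed. The rule (3.1)–(3.2) is then a Markov kernel on $\mathbb T$ that sends $p^-_j(Q'_l)$ to $p^+_j(Q'_l)$. Markov kernels contract total variation, and $\widetilde X_0$ has law $p^+_{-1}$. Summing the errors in (S1) and (B.5), we get
$$\mathbb E\|\mathcal L^1(\widetilde X_{t_j})-p^-_j(Q'_l)\|_1\le CN^{-2}\quad\text{for every }j.$$
By (3.1), the same bound holds for the distance between $\mathcal L^1(\widetilde X_{t_j},z_j)$ and the measure (B.2) with $Q=Q'_l$.

Write $x^j,c^j,a^j$ for the entries of $z_j$. We use the second moment of $\varphi_N$ and the bound $\mathbb E\sup_z|x_j(z)-x|_{\mathbb T}^2\le Ch$ to obtain
$$\mathbb E|\widetilde X_{t_j}-x^j|_{\mathbb T}^2+\mathbb E\,\mathcal W_2(\mathcal L^1(\widetilde X_{lh}),\mathfrak m_l)^2\le CN^{-2}.\tag{B.6}$$
Since $\tau\sum_i\kappa_i=h\bar\kappa$, conditions (S2), (S3) and (B.4) also give
$$\tau\sum_j\mathbb E|c^j-\mathbf c(lh,x^j,\mathfrak m_l,a^j)|^2\le CN^{-2},\tag{B.7}$$
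$$\tau\sum_j\mathbb Ef(lh,x^j,\mathfrak m_l,a^j)+\mathbb E\,\bar g(\mathfrak m_{H-1})\ge J^{\mathbb T}(\alpha)-C/N.\tag{B.8}$$

*Step 2: the controlled state.* Let $X^*$ be the state under $\alpha^*$. The process $\widetilde X$ is an Itô process with bounded coefficients. For $t\in(t_j,t_{j+1}]$, (B.6) therefore implies
$$\mathbb E|X^*_t-x^j|_{\mathbb T}^2+\mathbb E\,\mathcal W_2(\mathcal L^1(X^*_t),\mathfrak m_l)^2\le C\big(\mathbb E|X^*_t-\widetilde X_t|^2+N^{-2}\big).\tag{B.9}$$
Subtract the equations of $X^*$ and $\widetilde X$. By (C1), (B.7) and (B.9),
$$\mathbb E|X^*_t-\widetilde X_t|^2\le CN^{-2}+C\int_0^t\mathbb E|X^*_s-\widetilde X_s|^2\,ds.$$
By Gronwall's lemma, both sides of (B.9) are $O(N^{-2})$. The expected reward of $\alpha^*$ is thus within $C/N$ of the left side of (B.8).

This expectation includes an average over the seed. Fix a value of the seed that does at least as well as the average. Then $\alpha^*\in\mathcal A$, because $Q'_l$ depends only on $B$ up to time $lh$. ∎

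### B.3 A scenario in case (i)

The idea is to follow the given control with a smoothly distributed delay. One measure then describes a whole block.

**Proposition B.4.** In case (i), every $\alpha\in\mathcal A$ has a scenario in which $Q_l$ depends only on $B$ up to time $((l-1)h)^+$.

*Proof.* Let $X$ be the state under $\alpha$, and write $(v_s,\Sigma_s,S_s)=\mathbf c(s,X_s,m_s,\alpha_s)$. For $s<0$, set these coefficients to zero, $X_s=X_0$ and $\alpha_s=a_1$. Put $S^l=S_{(l-3)h}$ and
$$X^1_s=X_0+\int_0^{s^+}v_r\,dr+\int_0^{s^+}\Sigma_r\,dW_r,\qquad X^0_t=\int_0^{t^+}S^{\lfloor r/h\rfloor}\,dB_r.$$
Since $\sigma^0$ is uncontrolled, $\mathbb E|S_r-S_{r'}|^2\le C|r-r'|$ for $r,r'\ge0$. Consequently
$$\mathbb E|X^1_s+X^0_t-X_s|^2\le Ch\quad\text{whenever }|t-s|\le3h.\tag{B.10}$$

Let $u$ be uniform on $[0,1]$, and put $s=(l-3+2u)h$. With $B$ fixed, define $Q_l$ as the law of the instruction
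$$\big(X^1_s+X^0_{(l-1)h},\ u,\ v_s,\ \Sigma_s,\ S^l,\ S^{l-1},\ \alpha_s\big).$$
It has the stated measurability, and $\int\kappa_i\,dQ_l=1$. The position of this instruction at step $j$ is $X^1_s+X^0_{t_j}$. Moreover $\kappa_i(u)\,du=\kappa^h(t_j-s)\,ds$, where $\kappa^h=h^{-1}\kappa(\cdot/h)$.

*Verification of (S1).* We have $p^-_0=p^+_{-1}$. Fix $j=lM+i$ and $k\in\mathcal K$. For $s\in[(l-3)h,(l-1)h]$, put
$$\Psi(s)=\mathbb E^1e_k(X^1_s+X^0_{t_{j+1}}).$$
Given $B$, the variable $X^0_{t_{j+1}}$ is known at time $((l-3)h)^+$, and $W$ is still a Brownian motion. Itô's formula therefore gives
$$\Psi'(s)=\mathbb E^1\big[e_k(X^1_s+X^0_{t_{j+1}})\,\ell_k(v_s,\Sigma_s)\big]\quad\text{for a.e. }s.$$
Since $|\ell_k|\le CN^2$, the second integral in (B.3) equals
$$\int\kappa^h(t_j-s)\,(\Psi+\tau\Psi')(s)\,ds+O(\tau^2N^4).$$
Integration by parts and Taylor's formula for $\kappa^h$ turn this into
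$$\int\kappa^h(t_{j+1}-s)\,\Psi(s)\,ds+O(\tau^2N^4+\tau^2h^{-2}).$$
The main term is the first integral in (B.3) at step $j+1$. This remains true when step $j+1$ begins a new block. As $h=N^{-2}$, the sum in (S1) is at most $CN^{d+4}\tau=CN^{-2}$.

*Verification of (S2) and (S3).* The first three blocks contribute $O(h)$ to both sums. For $l\ge3$, (B.10) gives
$$\mathbb E|X^1_s+X^0_{(l-1)h}-X_{s'}|^2+\mathbb E\,\mathcal W_2(\mathfrak m_l,m_{s'})^2\le Ch$$
for all $s\in[(l-3)h,(l-1)h]$ and $s'\in[(l-3)h,(l+1)h]$. Taking $s'=s$ and $s'=(l-3)h$, we obtain (S2) from (C1).

The same estimate shows that, up to $O(1/N)$, the left side of (S3) is
$$\int_0^1\omega(s)\,\mathbb Ef(s,X_s,m_s,\alpha_s)\,ds+\mathbb E\,\bar g(m_1),\qquad\omega(s)=\tau\sum_{j=3M}^{HM-1}\kappa^h(t_j-s).$$
The Riemann sum $\omega$ is bounded, and equals $1+O(1/M)$ on $[h,1-3h]$. This proves (S3). ∎

### B.4 A scenario in case (ii)

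A controlled $\sigma^0$ cannot be frozen as above. We instead perform a second smoothed projection, on the Fourier coefficients of the conditional law.

**Proposition B.5.** In case (ii), every $\alpha\in\mathcal A$ has a scenario.

*Proof.* Here $\tau=h$. Let $\mathcal K_+$ contain one of $\pm k$ for each nonzero $k\in\mathcal K$. Its cardinality $K_N$ satisfies $N^d\le K_N\le CN^d$. For a measure $\Pi$ on triples $(x,c,a)$, put
$$\hat\Pi=\Big(\int e_k(x)\,d\Pi\Big)_{k\in\mathcal K_+}\in\mathbb C^{K_N}\cong\mathbb R^{2K_N},$$
with the Euclidean norm. Set
$$\theta=N^{-2},\qquad\varepsilon=\frac{\theta}{16K_N},\qquad\Theta=\frac{\sqrt{K_N}\,N}{\varepsilon}.$$
Then $N\le\Theta\le CN^{3d/2+3}$, and the choice of $H$ gives
$$H\,\Theta^3h^{3/2}\le CN^{-2}.\tag{B.11}$$

*Step 1: a one-step estimate.* Let $\Pi_t=\mathcal L^1(X_t,\mathbf c(t,X_t,m_t,\alpha_t),\alpha_t)$. Applying Itô's formula and then $\mathbb E^1$ gives $d\hat\Pi_t=\mathsf b(\Pi_t)\,dt+\mathsf s(\Pi_t)\,dB_t$, where
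$$\mathsf b(\Pi)_k=\int e_k(x)\big(\ell_k-2\pi^2|S^\top k|^2\big)d\Pi,\qquad\mathsf s(\Pi)_k=2\pi\mathrm i\int e_k(x)\,k^\top S\,d\Pi.$$
We have $|\mathsf b|\le C\sqrt{K_N}N^2$ and $|\mathsf s|\le C\sqrt{K_N}N$. Hence
$$\|\hat\Pi_s-\hat\Pi_{lh}\|_{L^3}\le C\varepsilon\Theta\sqrt h,\qquad s\in[lh,(l+1)h].\tag{B.12}$$

One step with common-noise increment $y$ changes the Fourier vector by
$$\mathsf D(\Pi,y)_k=\int e_k(x)\big(e^{h\ell_k+2\pi\mathrm ik\cdot Sy}-1\big)d\Pi.$$
For fixed $\Pi$ and $y\sim\mathcal N(0,h\,\mathrm{Id})$, expanding the exponential gives
$$|\mathbb E\mathsf D-h\mathsf b|\le C\varepsilon\Theta N^3h^2,\qquad\|\mathsf D-\mathsf sy\|_{L^3}\le C\varepsilon\Theta Nh,\qquad\|\mathsf D\|_{L^3}\le C\varepsilon\Theta\sqrt h.\tag{B.13}$$

Let $\Xi\sim\mathcal N(0,\varepsilon^2\mathrm{Id})$ in $\mathbb R^{2K_N}$, and let $s_l$ be uniform on $[lh,(l+1)h]$. Take $\Xi,s_l,y$ independent of one another and of $(\Pi_t)$. We claim that
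$$\big\|\mathcal L\big(\hat\Pi_{lh}+\Xi+\mathsf D(\Pi_{s_l},y)\big)-\mathcal L\big(\hat\Pi_{(l+1)h}+\Xi\big)\big\|_1\le C\Theta^3h^{3/2}.\tag{B.14}$$

To prove this, take a Borel function $\phi$ with $|\phi|\le1$, and put $\Phi=\mathbb E\phi(\cdot+\Xi)$. For $j\le3$, the $j$-linear form $\nabla^j\Phi$ has norm at most $C\varepsilon^{-j}$, with $C$ independent of the dimension. Up to $O(\Theta^3h^{3/2})$, both $\mathbb E\Phi(\hat\Pi_{lh}+\mathsf D(\Pi_{s_l},y))$ and $\mathbb E\Phi(\hat\Pi_{(l+1)h})$ equal
$$\mathbb E\Phi(\hat\Pi_{lh})+\int_{lh}^{(l+1)h}\mathbb E\Big[\nabla\Phi(\hat\Pi_{lh})\cdot\mathsf b(\Pi_s)+\tfrac12\operatorname{tr}\big(\mathsf s(\Pi_s)^\top\nabla^2\Phi(\hat\Pi_{lh})\,\mathsf s(\Pi_s)\big)\Big]ds.$$
For the first quantity, use Taylor's formula and (B.13). For the second, use Itô's formula and (B.12). In both cases the errors are combined using $N\le\Theta$ and $N\sqrt h\le1$. This proves (B.14).

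*Step 2: a Markov chain.* We construct $(\Gamma_l,\Pi'_l)$ with the law of $(\hat\Pi_{lh}+\Xi,\Pi_{s_l})$, as a function of the seed and of $B$ up to time $lh$. Each draw uses a fresh part of the seed.

Start from $\Gamma_0=\hat\Pi_0+\Xi_0$, where $\Xi_0$ is a copy of $\Xi$. Given $\Gamma_l$, draw $\Pi'_l$ from the conditional law of $\Pi_{s_l}$ given $\hat\Pi_{lh}+\Xi$, evaluated at $\Gamma_l$. The increment $\Delta_lB$ is independent of $(\Gamma_l,\Pi'_l)$. By (B.14) and maximal coupling, we can draw $\Gamma_{l+1}$ with the required law in such a way that
$$\Gamma_{l+1}=\Gamma_l+\mathsf D(\Pi'_l,\Delta_lB)\tag{B.15}$$
except on an event of probability at most $C\Theta^3h^{3/2}$.

Let $\mathcal G_l=\{|\Gamma_l-\hat\Pi'_l|\le8\varepsilon\sqrt{K_N}\}$. The vector $\Gamma_l-\hat\Pi'_l$ has the law of $\Xi+\hat\Pi_{lh}-\hat\Pi_{s_l}$. The chi-square tail bound and (B.12) give
$$\mathbb P(\mathcal G_l^c)\le e^{-K_N}+C\Theta^3h^{3/2}.\tag{B.16}$$

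*Step 3: the scenario.* A small mass of motionless instructions absorbs the difference $\Gamma_l-\hat\Pi'_l$. For $\mathbf r\in\mathbb C^{K_N}$, put $\mathsf T[\mathbf r]=2\operatorname{Re}\sum_{k\in\mathcal K_+}\mathbf r_ke_{-k}$. This function has integral zero and Fourier vector $\mathbf r$, and $|\mathsf T[\mathbf r]|\le2\sqrt{K_N}|\mathbf r|$. On $\mathcal G_l$ we have $|\mathsf T[\Gamma_l-\hat\Pi'_l]|\le\theta$, so
$$\Pi''_l=(1-\theta)\Pi'_l+\big(\theta+(1-\theta)\mathsf T[\Gamma_l-\hat\Pi'_l](x)\big)\,dx\,\delta_0(dc)\,\delta_{a_1}(da)$$
is a probability, with Fourier vector $(1-\theta)\Gamma_l$. Outside $\mathcal G_l$, put $\Pi''_l=\Pi'_l$. Obtain $Q_l$ from $\Pi''_l$ by adjoining an independent uniform $u$ and $S'=0$.

Suppose that $\mathcal G_l$, $\mathcal G_{l+1}$ and (B.15) all hold. One step then changes the Fourier vector from $(1-\theta)\Gamma_l$ to $(1-\theta)\Gamma_{l+1}$, so $p^+_l=p^-_{l+1}$ by (B.3). Otherwise these two probabilities are at distance at most 2. On $\mathcal G_0$, the initial term in (S1) is at most $2\theta+2\sqrt{K_N}|\Xi_0|$, which has mean $O(\theta)$. Thus (S1) follows from (B.11), (B.15) and (B.16).

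Finally, $\|\Pi''_l-\Pi'_l\|_1\le2\theta$. The $x$-marginals of these two measures are therefore within $C/N$ in $\mathcal W_2$. Moreover $\Pi'_l$ has the law of $\Pi_{s_l}$, and $c=\mathbf c(s,x,m_s,a)$ holds $\Pi_s$-a.e. By (C1), the left side of (S2) is at most $C(\theta+h)$, and the left side of (S3) is $J^{\mathbb T}(\alpha)+O(1/N)$. ∎

### B.5 Transmission and conclusion

Choose $\alpha$ with $J(\alpha)\ge V-1/N$. Propositions B.3–B.5 and (B.1) give measures $Q'_l$ and a programmed control $\alpha^*$ with
$$J(\alpha^*)\ge V-C(R/N+R^{1-q/2})\ge V-CN^{-(1-2/q)}.\tag{B.17}$$

We send the header $(1,R,N,H,M)$, followed by the codes of $Q'_0,Q'_1,\dots$. After enlarging the constant in $\Lambda$, each list has at most $\Lambda$ letters. The header is released at time zero. The other release times, and a window length $\Delta$, are as follows.

- In case (i), $Q'_l$ is released at time $((l-1)h)^+$, and $\Delta=h$.
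- In case (ii), $Q'_l$ is released at time $lh$, and $\Delta=hN^{-2}$.

Each list is known at its release time. Give intensity $n$ to the next released letter that has not yet been sent, and zero to all other marks. This defines $\nu\in\mathcal V^n$.

At most three lists are released at any one time. Suppose that $n\Delta\ge6\Lambda$. If all earlier lists were sent on time, the probability that the new ones are not sent within time $\Delta$ is at most
$$\mathbb P(\mathrm{Poisson}(6\Lambda)\le3\Lambda)\le e^{-3\Lambda/4}.$$
Suppose that no such failure occurs. In case (i), $I=\alpha^*$ on $(h,1]$. In case (ii), $I=\alpha^*$ outside the intervals $[lh,lh+\Delta]$. Since $\Lambda\ge N$, in both cases
$$\mathbb E^\nu\int_0^1\mathbf 1_{I_t\ne\alpha^*_t}\,dt\le N^{-2}+He^{-3\Lambda/4}\le CN^{-2}.$$

The law of $(\xi,\vartheta,W,B)$ is unchanged under $\mathbb P^\nu$. Lemma 2.1(3) therefore gives $V^n\ge J(\alpha^*)-C/N$. The condition $n\Delta\ge6\Lambda$ holds as soon as $n\ge CN^{D+\delta}$. For large $n$, take the largest such $N$. Then (B.17) yields
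$$V-V^n\le Cn^{-(1-2/q)/(D+\delta)}.$$
Since $\delta$ is arbitrary and $V^n\le V$ by Theorem 4.1, the theorem follows. ∎

## Appendix C. Proof of Theorem 4.4

The control $\operatorname{sign}\psi(t,\xi)$ is optimal, so
$$V-V^n=\inf_{\nu\in\mathcal V^n}\mathbb E^\nu\int_0^1\big(|\psi(t,\xi)|-I_t\psi(t,\xi)\big)\,dt.\tag{C.1}$$
The integrand is nonnegative. It therefore suffices to bound the contribution of a single region from below.

**(i)** For each large $j$, place $M_j\asymp j^{-2}2^{j(d+2)}$ disjoint boxes in $(\frac1{j+1},\frac1j)\times(0,1)^d$, each of duration $4^{-j}$ and side $2^{-j}$. Let $\psi_{j,i}$ be the distance to the complement of the $i$-th box, for the metric $|t-t'|^{1/2}+|x-x'|$. Its integral $z_j$ does not depend on $i$, and $M_jz_j\asymp j^{-2}2^{-j}$. For any signs $\epsilon_{j,i}$, the function $\psi=\sum_{j,i}\epsilon_{j,i}\psi_{j,i}$ is bounded and 2-Lipschitz for this metric.

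Put
$$\Phi_j=\sum_i\epsilon_{j,i}\,\mathbb E^1\int_0^1\psi_{j,i}(t,\xi)\,I_t\,dt.$$
Each summand has modulus at most $z_j$. Averaging over independent uniform signs shows that some deterministic choice satisfies
$$\mathbb E\exp\big(\Phi_j/(2z_j)\big)\le\cosh(1/2)^{M_j}\le e^{M_j/8}.$$
Fix such signs for every $j$.

For $\nu\in\mathcal V^n$, the relative entropy of $\mathbb P^\nu$ with respect to $\mathbb P$ is
$$\mathrm{Ent}=\mathbb E^\nu\int_0^1\!\!\int_E(\nu\log\nu-\nu+1)\,d\lambda_t\,dt\le\bar\lambda(1+n\log n).$$
The entropy inequality $\mathbb E^\nu\Phi\le\mathrm{Ent}+\log\mathbb Ee^\Phi$ gives $\mathbb E^\nu\Phi_j\le2z_j(\mathrm{Ent}+M_j/8)$.

Let $j$ be the least index with $M_j\ge8\bar\lambda(1+n\log n)$. Then $\mathbb E^\nu\Phi_j\le M_jz_j/2$, and (C.1) yields
$$V-V^n\ge\tfrac12M_jz_j=n^{-1/(d+2)-o(1)}.$$

**(ii)** Use the same construction in space only. Place $M_j\asymp j^{-2}2^{jd}$ cubes of side $2^{-j}$ in $(\frac1{j+1},\frac1j)\times(0,1)^{d-1}$. Again $M_jz_j\asymp j^{-2}2^{-j}$. Call a mark $e\in L^0(\Omega^1;A)$ *$j$-good* if
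$$\sum_i\epsilon_{j,i}\,\mathbb E^1[\psi_{j,i}(\xi)\,e]>\tfrac12M_jz_j.$$
For a fixed mark and independent uniform signs, Hoeffding's inequality bounds the probability of this event by $\exp(-M_j/8)$.

Let $e_0$ be the initial action, and put $\lambda'=\delta_{e_0}+\int_0^1\lambda_t\,dt$. By Fubini's theorem, we can fix the signs at each level $j$ so that the $j$-good marks have $\lambda'$-measure at most $(1+\bar\lambda)\exp(-M_j/8)$.

Let $j$ be the least index for which this bound is at most $1/(2n)$. Then $e_0$ is not $j$-good. Under any $\nu\in\mathcal V^n$, the expected number of $j$-good marks is at most $1/2$, so with probability at least $1/2$ none arrives. By (C.1),
$$V-V^n\ge\tfrac14M_jz_j=(\log n)^{-1/d-o(1)}.\qquad∎$$
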